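# Sampled Core Vector Machines: Near-Tight Iteration Bounds and a Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The core vector machine (CVM) runs in time independent of the training set size $m$ because of *probabilistic speedup*: each iteration draws $N$ random patterns (usually 59), keeps the worst one, and retrains. The known guarantee for this procedure is $O(1/\varepsilon^2)$ iterations, against $O(1/\varepsilon)$ when all patterns are scanned, and it has not been known what the procedure learns. We first show that, for every kernel and every data set, it terminates within $O(N\ln^{3/2}(2N)/\varepsilon)$ iterations with high probability. This is optimal for fixed $N$, and optimal up to logarithmic factors for all $N\le\varepsilon^{-1/3}$. We then study $T\to\infty$ iterations with $T=o(m)$, on i.i.d. data with an almost surely unique Bayes label, for kernels such as the Gaussian on a bounded domain. Averaged over the iterations, the clipped L2-SVM decision function converges to the minimizer of the expected *worst* loss among $N$ patterns. This yields an explicit criterion, exact except in a case of equality, for the average risk to approach the Bayes risk. For example, the average risk stays above the Bayes risk whenever the latter exceeds $1-2^{-1/N}$, which is 1.17% for $N=59$. Under uniform label noise this threshold is sharp.

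**Keywords:** core set, minimum enclosing ball, probabilistic speedup, hard example mining, discrepancy, consistency

## 1. Introduction

When a training set is too large to be optimized over directly, a common remedy is to train on a small subset and repeatedly add the patterns that the current model handles worst. This idea underlies working set methods for the support vector machine (SVM), and hard example mining in computer vision (Sung and Poggio, 1998; Felzenszwalb et al., 2010).

The core vector machine of Tsang et al. (2005) gave it a firm basis. It rewrites the L2-SVM as a minimum enclosing ball (MEB) problem, in which the worst pattern is the one furthest from the current center. Adding this pattern at every iteration gives a $(1+\varepsilon)$-approximate ball after $O(1/\varepsilon)$ iterations (Bădoiu and Clarkson, 2002).

However, finding the furthest pattern requires a scan of the data. The CVM used in practice therefore takes the furthest of $N=59$ random patterns, following Smola and Schölkopf (2000). Much less is known about this version. Tsang et al. bound its number of iterations by $O(1/\varepsilon^2)$ and its time by $O(1/\varepsilon^8)$, and leave a precise probability statement about its output for future work. Its accuracy has also been questioned on experimental grounds (Loosli and Canu, 2007).

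The difficulty is that the core set is not a random sample. Each member is selected by a model trained on the earlier members, and the other draws are forgotten. Our starting point is that this bias is bounded: the selected pattern has density at most $N$ with respect to the data. In this paper, we use that fact to determine both how long the procedure runs and what it learns.

1. **Number of iterations.** For every kernel and data set, the procedure terminates in $O(N\ln^{3/2}(2N)/\varepsilon)$ iterations with high probability (Theorem 3). A fixed sample size thus costs only a constant factor over the worst-case bound for exact search. The nearly linear growth in $N$ is real for $N\le\varepsilon^{-1/3}$ (Theorem 6). We also supply the missing probability statement (Proposition 5).

2. **Accuracy.** Suppose that the data are i.i.d., the Bayes label is almost surely unique, and the kernel satisfies density and entropy conditions met by the Gaussian on a bounded domain. While the core set is a vanishing fraction of the data, the iterates converge on average to the minimizer of a worst-of-$N$ loss. One explicit inequality decides whether their average risk approaches the Bayes risk, except in the case of equality (Theorem 7). It fails whenever the Bayes risk exceeds $1-2^{-1/N}$, for every value of the SVM parameter $C$.

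The rest of this paper is organized as follows. Section 2 describes the procedure and two tools. Section 3 bounds the number of iterations, and Section 4 treats noisy data. Related work is discussed in Section 5, and the last section concludes.

## 2. The MEB Problem and Probabilistic Speedup

### 2.1 The Sampled CVM

Let $P$ be a probability distribution on a separable Hilbert space. For the CVM, $P$ is uniform on the $m$ training patterns mapped into feature space. Write $B(c,R)$ for the closed ball with center $c$ and radius $R$. Given $\varepsilon\in(0,1)$ and $N\ge1$, the *sampled CVM* works as follows:

1. Start from a set $S_0$ of one or two points, and set $t=1$.
2. Let $B(c_{t-1},R_{t-1})$ be the MEB of $S_{t-1}$. Draw $N$ independent points from $P$, and let $z_t$ be the draw furthest from $c_{t-1}$ (the first, in case of ties).
3. Terminate if $z_t$ is not in the set of violators $V_t=\{z:\|z-c_{t-1}\|>(1+\varepsilon)R_{t-1}\}$.
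4. Set $S_t=S_{t-1}\cup\{z_t\}$, increment $t$, and go to Step 2.

Omitting Step 3 gives the *unstopped run*. A run with any $\varepsilon$ is an initial segment of it. Recall that the center of an MEB is a convex combination of points on its boundary.

Let $\nu_t$ be the conditional law of $z_t$ given the earlier iterations. Since $z_t$ is one of $N$ draws,
$$\nu_t\le NP. \tag{1}$$

### 2.2 Two Tools

The first tool transfers a bound from past distributions to the next one. It is an elementary relative of the decoupling inequality of Block et al. (2024).

**Lemma 1.** *Let $\nu_1,\dots,\nu_T$ be probability measures satisfying (1). Let $U_1,\dots,U_T$ be measurable sets with $\sum_{s<t}\nu_s(U_t)\le K$ for all $t$. Then*
$$\sum_{t\le T}\nu_t(U_t)\le N+\sqrt{2NTK}.$$

*Proof.* Put $w_t=\mathbf 1_{U_t}\,d\nu_t/dP$ and $M=\sum_t\nu_t(U_t)$. Since $w_t\le N\mathbf 1_{U_t}$, Jensen's inequality gives
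$$M^2\le\int\Big(\sum_t w_t\Big)^2dP\le NM+2N\sum_t\sum_{s<t}\nu_s(U_t)\le NM+2NTK.$$
Solving for $M$ proves the claim. ∎

The second tool is standard.

**Lemma 2.** *Let $X_1,X_2,\dots$ be adapted $\{0,1\}$-valued variables with conditional means $p_1,p_2,\dots$, and let $\Lambda>0$. Each of the following holds for all $t$ simultaneously with probability at least $1-e^{-\Lambda}$:*
$$\sum_{s\le t}p_s\le2\sum_{s\le t}X_s+2\Lambda,\qquad\qquad\sum_{s\le t}X_s\le2\sum_{s\le t}p_s+\Lambda.$$

*Proof.* Apply Ville's maximal inequality to the supermartingales $\exp\sum_{s\le t}(p_s/2-X_s)$ and $\exp\sum_{s\le t}(X_s-2p_s)$. ∎

## 3. Number of Core Vectors

The bound $O(1/\varepsilon^2)$ comes from the fact that any violator increases the radius by a factor $1+\Omega(\varepsilon^2)$. We do not track the radius at all. Instead, we show that the current ball generalizes to the distributions from which its core vectors were drawn.

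**Theorem 3.** *There is an absolute constant $C_0$ with the following property. For every $P$, $S_0$, $N$ and $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta$ the sampled CVM terminates within*
$$C_0N\left(\frac{\ln^{3/2}(2N)}{\varepsilon}+\ln\frac2\delta\right)$$
*iterations.*

### 3.1 Thinning the Center

Approximating the center by a mean of $\ell$ independently sampled core vectors changes inner products by about $\ell^{-1/2}$. This would again lead to $1/\varepsilon^2$. Correlated rounding reduces the change to about $1/\ell$. We use the following result.

**Gram–Schmidt walk** (Bansal et al., 2019). *Let $v_1,\dots,v_n$ be vectors of norm at most 1 in a Euclidean space, and let $x^0\in[-1,1]^n$. There is a random $x\in\{-1,1\}^n$ such that $Y=\sum_i(x_i-x_i^0)v_i$ satisfies $\mathbb E e^{\langle u,Y\rangle}\le e^{20\|u\|^2}$ for all $u$.*

**Lemma 4.** *Let $S\subset B(c,R)$ be finite, with $c$ in its convex hull, and let $\mu$ be a finite measure of total mass $|\mu|$. Let $\ell\ge22$ be an integer such that $a=2\exp(-\varepsilon^2\ell^2/640)\le1/4$. Then there are*

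- *a mean $c'$ of a nonempty multiset of at most $2\ell$ points of $S$,*
- *a point $z'\in S$, and*
- *a set $E$ with $\mu(E)\le2a|\mu|$,*

*such that the ball $B'=B(c',\|z'-c'\|)$ satisfies*
$$S\setminus E\subset B',\qquad B'\setminus E\subset B(c,(1+\varepsilon)R).$$

*Proof.* If $R=0$, take $c'=z'=c$ and $E=\emptyset$. Otherwise write $c=\sum_i\alpha_iz_i$, a convex combination of the points of $S$. Apply the Gram–Schmidt walk with
$$v_i=\tfrac1{\sqrt2}\big((z_i-c)/R,\ 1\big),\qquad x_i^0=2(\ell\alpha_i-\lfloor\ell\alpha_i\rfloor)-1.$$
Put $n_i=\lfloor\ell\alpha_i\rfloor+(1+x_i)/2$, $\ell'=\sum_in_i$ and $D=\sum_in_i(z_i-c)/R$. Then $(D,\ell'-\ell)=Y/\sqrt2$. Hence its inner product with any fixed unit vector exceeds $r$ in absolute value with probability at most $2e^{-r^2/40}$.

Let $E$ be the set of $z$ with $|\langle z-c,D\rangle|>\frac{\varepsilon\ell}{4}\|z-c\|$. Each fixed $z$ lies in $E$ with probability at most $a$. Fix $z_0\in S$. The three events
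$$|\ell'-\ell|>\ell/2,\qquad z_0\in E,\qquad\mu(E)>2a|\mu|$$
have probabilities at most $0.1$, $1/4$ and $1/2$. Choose an outcome in which none occurs.

Set $c'=\sum_in_iz_i/\ell'=c+RD/\ell'$. For $z\notin E$,
$$\|z-c'\|^2-\|c-c'\|^2=\|z-c\|^2-2\langle z-c,c'-c\rangle$$
differs from $\|z-c\|^2$ by at most $\varepsilon R\|z-c\|$. This quantity is therefore at most $(1+\varepsilon)R^2$ if $\|z-c\|\le R$, and greater than $(1+\varepsilon)R^2$ if $\|z-c\|>(1+\varepsilon)R$. Take $z'$ to be the point of $S\setminus E$ furthest from $c'$. It exists because $z_0\notin E$. ∎

### 3.2 Proof of Theorem 3

Choose $\ell=\lceil C_1\varepsilon^{-1}\sqrt{\ln(2N)}\rceil$, with $C_1$ large enough that $\ell\ge22$ and $a\le1/(1536N)$. For a large constant $C_2$, let
$$T=\lceil C_2N(\ell\ln(2N)+\ln(2/\delta))\rceil,$$
and consider $T$ iterations of the unstopped run.

**A finite family of balls.** The draws and the initial points form at most $I=NT+2$ indexed items. A *description* consists of a nonempty multiset of at most $2\ell$ indices and one further index. It determines a ball, centered at the mean of the multiset and passing through the further item. There are at most $I\binom{I+2\ell}{2\ell}$ descriptions. Put
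$$\Lambda=\ln\left(\frac2\delta\,I\binom{I+2\ell}{2\ell}\right).$$

Fix a description, and let $W$ be the complement of its ball. The set $W$ may depend on future draws, so we reveal the draws named by the description at time zero. At most $2\ell+1$ iterations contain such a draw. In every other iteration $s$, the draws are still independent with law $P$, so $z_s$ still has conditional law $\nu_s$.

Apply Lemma 2 to those other iterations and take a union bound. With probability at least $1-\delta/2$, for all descriptions and all $t\le T$,
$$\sum_{s<t}\nu_s(W)\le2\,\#\{s<t:z_s\in W\}+2\Lambda+2\ell+1. \tag{2}$$

**Generalization.** Assume (2) and fix $t\le T$. Apply Lemma 4 to $S_{t-1}$ and its MEB. Take $\mu$ to be $\sum_{s<t}\nu_s$ plus a mass of 2 at each $z_s$ with $s<t$, so that $|\mu|\le3T$.

Let $W$ be the complement of the resulting ball $B'$, which has a description. We have $V_t\subset W\cup E$, and every core vector in $W$ lies in $E$. Thus (2) gives
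$$\sum_{s<t}\nu_s(V_t)\le\mu(E)+2\Lambda+2\ell+1\le\frac{T}{256N}+2\Lambda+2\ell+1.$$

Write $T=N\ell x$. Then $x\ge C_2\ln(2N)$ and $\ell x\ge C_2\ln(2/\delta)$, while
$$\Lambda\le\ln(2/\delta)+O(\ell\ln(2Nx)).$$
For large $C_2$ it follows that $2\Lambda+2\ell+1\le\ell x/256=T/(256N)$. Hence $\sum_{s<t}\nu_s(V_t)\le T/(128N)$ for every $t\le T$.

**Termination.** Lemma 1 now gives $\sum_t\nu_t(V_t)\le N+T/8\le T/4$. By Lemma 2, except with further probability $\delta/2$, the number of $t\le T$ with $z_t\in V_t$ is at most $T/2+\ln(2/\delta)<T$. So Step 3 stops the run by iteration $T$. ∎

### 3.3 Time and Space Complexities

For fixed $N$, the number of iterations is $O(1/\varepsilon)$ with an exponential tail. The expected number of kernel evaluations is therefore $O(1/\varepsilon^2)$. With the cubic-time QP solver assumed by Tsang et al. (2005), the expected time is $O(1/\varepsilon^4)$ and the expected space is $O(1/\varepsilon^2)$. Their bounds were $O(1/\varepsilon^8)$ and $O(1/\varepsilon^4)$.

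The proof used only three facts: $z_t$ is one of the draws, the center is in the convex hull of the core set, and the ball contains the core set. It thus covers inexact QP solvers, provided that the radius is taken large enough to enclose the core set. It also covers the variant that repeats the termination test $r$ times, on replacing $N$ by $rN$.

### 3.4 The Guarantee on Termination

A short run will usually miss a single distant pattern, so it cannot be expected to approximate the MEB of the whole training set. The following holds instead.

**Proposition 5.** *Let $T$ be the bound in Theorem 3, and let $\beta\in(0,1)$. The returned radius is at most that of any ball containing $S_0$ and the support of $P$. With probability at least $1-\delta-T(1-\beta)^N$, the $(1+\varepsilon)$-expansion of the returned ball misses a set of $P$-mass at most $\beta$.*

*Proof.* The returned ball is the MEB of a subset. If $P(V_t)>\beta$, iteration $t$ terminates with conditional probability at most $(1-\beta)^N$. Sum over $t\le T$. ∎

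Hence a sample size of order $\beta^{-1}\ln(2/(\varepsilon\beta\delta))$ gives failure probability at most $2\delta$.

The dependence on $\ln(1/\varepsilon)$ cannot be removed. The MEB of $t$ orthonormal points has squared radius $1-1/t$, and a further orthonormal point is at squared distance $1+1/t$ from its center. Consequently,
$$\text{every new orthonormal point is a violator while }t\le1/(2\varepsilon). \tag{3}$$
Now put mass $1-\beta$ on the starting point, and spread mass $\beta$ over very many other orthonormal points. With probability at least $1-\exp(-(1-\beta)^N\lfloor1/(2\varepsilon)\rfloor)$, the run stops with nearly all of those points uncovered. For the customary $N=59$ and $\varepsilon=10^{-6}$, almost 18% of the data can be left uncovered with probability 0.98.

### 3.5 Larger Samples Can Require More Iterations

One might expect the bound to approach that of exact search as $N$ grows. In the worst case the opposite happens.

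**Theorem 6.** *There are constants $c_0,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $N\le\varepsilon^{-1/3}$. On some set of $\mathrm{poly}(1/\varepsilon)$ points, with $P$ uniform and a suitable starting point, the sampled CVM runs for at least*
$$\frac{c_0}{\varepsilon}\max\left\{1,\frac N{\ln(1/\varepsilon)}\right\}$$
*iterations with probability at least $1/2$.*

*Proof.* Put $G=\lfloor N/(8\ln(1/\varepsilon))\rfloor-1$. If $G<2000$, use many orthonormal points and (3). Assume now that $G\ge2000$. The idea is that rare points move the center slowly past $G$ groups of common points, each of which consumes about $1/\varepsilon$ iterations.

**The data.** Set
$$\sigma=10\sqrt\varepsilon,\qquad\omega=G\sigma,\qquad L=\Big\lfloor\frac1{40\varepsilon}\Big\rfloor,\qquad W=\frac1{G\omega^2},\qquad T=\Big\lfloor\frac{LG}{2000}\Big\rfloor.$$
For small $\varepsilon$ we have $\omega^2\le10^{-3}$ and $W\ge5\ln^3(1/\varepsilon)$.

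Each point has one shared coordinate and one private coordinate, on which all other points vanish.

- A point of *type* $g\in\{0,\dots,G\}$ has shared coordinate $-g\sigma$ and private coordinate $\sqrt{h_g}$, where $h_g=1-2g^2\sigma^2$.
- A *driver* has shared coordinate $\omega$ and private coordinate $\sqrt{h_*}$, where $h_*=1+9\omega^2$.

The types are equally frequent. The fraction of drivers is chosen so that a sample of size $N$ contains one with probability $r\in[8W/L,9W/L]$. In particular $r\le4.5/G^3$. We start from one point of type 0.

With sufficiently many points (polynomially many in $1/\varepsilon$), the following all hold during $T$ unstopped iterations with probability at least $1/2$:

1. No point is drawn twice, and the starting point is not drawn.
2. Every sample contains every type.
3. Among any $L$ consecutive samples, more than $2W$ contain a driver.
4. At most $1/(100\omega^2)$ samples contain a driver, and for each $t$ at most $t/11$ of the first $t$ do.

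Indeed, a given sample misses a given type with probability at most $\varepsilon^4$. A given window violates property 3 with probability at most $e^{-W}$, by Chernoff's bound. For property 4, use Chernoff's bound with $rT\le0.0045/\omega^2$. The maximal inequality for sample means bounds the failure probability of its second part by $11r$. We assume properties 1–4 from now on.

**The MEB.** Consider the start of an iteration. Let $x$ be the shared coordinate of the center, so that $|x|\le\omega$. Let $Q$ be the squared norm of the center's private part, and write $R^2=1+Q+2x^2+\tau$.

For a point outside the core set, the squared distance to the center minus $R^2$ equals $s_g-\tau$ for type $g$ and $s_*-\tau$ for a driver, where
$$s_g=-(x-g\sigma)^2\in[-4\omega^2,0],\qquad s_*=10\omega^2-2\omega x-x^2\in[7\omega^2,11\omega^2].$$
For a core vector with weight $\alpha$ in the center and squared private coordinate $h$, this value is smaller by $2h\alp$, where we abbreviate nothing: the reduction is exactly $2h\alpha$.

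Let $n_g,n_*$ be the numbers of core vectors of each kind, and $\lambda_g,\lambda_*$ their total weights. The optimality conditions of the MEB give
$$\lambda_g=\frac{n_g(s_g-\tau)_+}{2h_g},\qquad\lambda_*=\frac{n_*(s_*-\tau)_+}{2h_*},\qquad x=\lambda_*\omega-\sigma\sum_gg\lambda_g, \tag{4}$$
and the weights sum to one.

Call a type that maximizes $s_g$ a *leader*, and put $u=\max_gs_g-\tau$. A driver is selected if one is drawn. Otherwise a point of a leading type is selected.

Let $n=\sum_gn_g$. From (4), $u\le4\omega^2+2/n$. By property 4, $n\ge10n_*$, and so
$$\lambda_*\le\tfrac12n_*(19\omega^2+2/n)<\tfrac12.$$
It follows that $u>0$ and $s_*-\tau\ge7\omega^2$.

**States with $u<\sigma^2$.** In such a state $x\ge0$. Otherwise, only type 0 among the types could have positive weight, and (4) would give $x=\lambda_*\omega\ge0$.

Thus a leader $g$ satisfies $|x-g\sigma|\le\sigma/2$, and only the types $g-1,g,g+1$ can have positive weight. By (4),
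$$\Big|\lambda_*-\frac{2g}{G+g}\Big|\le\frac{3}{2G},\qquad|s_*-\tau-w_g|\le\frac{4\omega^2}{G},$$
where $w_g=10\omega^2-2\omega g\sigma-g^2\sigma^2\ge7\omega^2$. Therefore $n_*=2h_*\lambda_*/(s_*-\tau)$ is within
$$2.02\Big(\frac3{14}+\frac4{49}\Big)\frac1{G\omega^2}<W$$
of a number that depends only on $g$. By property 3, $n_*$ stays in this range for at most $L$ iterations.

**No termination.** If $g$ is a leader and $n_g\ge1/(40\varepsilon)$, then (4) gives $u\le80\varepsilon<\sigma^2$. So at most $L$ further points of type $g$ are ever added, and $n_g\le1/(10\varepsilon)$ throughout.

Since $R^2\le1.01$, a point is a violator if its squared distance exceeds $R^2$ by more than $3\varepsilon$. Every drawn driver is therefore a violator, and termination requires $u\le3\varepsilon$. In that case at most three types have positive weight, and
$$\sum_g\lambda_g\le3\cdot\frac1{10\varepsilon}\cdot\frac{3\varepsilon}{1.98}<\frac12.$$
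This contradicts $\lambda_*<1/2$. Hence the run lasts at least $T=\Omega(G/\varepsilon)$ iterations. ∎

## 4. Convergence on Noisy Data

### 4.1 The Limiting Problem

We now let the $m$ training patterns $z=(x,y)$, with $y\in\{-1,1\}$, be i.i.d. from a distribution $\mathcal D$ with input marginal $\mathcal D_X$. Let $k$ be the kernel, with the constant 1 added to represent the CVM's penalized bias. Let $\mathcal H$ be its reproducing kernel Hilbert space. We assume:

- **(A1)** $k$ is measurable, $\kappa=\sup_xk(x,x)<\infty$, and $\mathcal H$ is dense in $L^2(\mathcal D_X)$.
- **(A2)** The unit ball of $\mathcal H$ has $\theta$-nets in the supremum norm whose log-cardinality is $o(\theta^{-2})$ as $\theta\to0$.
- **(A3)** $\Pr(y=1\mid x)\ne1/2$ almost surely.

The Gaussian kernel on a bounded subset of $\mathbb R^d$ satisfies (A1) and (A2). It is universal (Steinwart, 2001), and its log-covering numbers are $O(\ln^{d+1}(1/\theta))$ (Kühn, 2011).

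Put $\xi(f,z)=(1-yf(x))_+$. Up to a positive factor, the CVM's decision function after iteration $t$ is
$$f_t=\arg\min_{f\in\mathcal H}J_t(f),\qquad J_t(f)=\|f\|^2+C\sum_{z\in S_t}\xi(f,z)^2.$$
Indeed, the dual solution of this problem is a rescaling of the CVM's dual solution. Among patterns outside the core set, the furthest is the one with the smallest margin $yf_t(x)$ (Tsang et al., 2005, eq. 20).

We study the unstopped run with this selection rule. Draws are uniform from the training set, and $S_0$ may be chosen by inspecting a bounded number of patterns.

Let $y^*(x)$ be the Bayes label. Call a pattern *flipped* if $y\ne y^*(x)$, and *clean* otherwise. The Bayes risk $\eta$ is the probability of a flipped pattern. For a measurable set $A$ of inputs, let $\mathcal D_-(A)$ and $\mathcal D_+(A)$ be the probabilities of a flipped and of a clean pattern with $x\in A$. Define
$$\Gamma(A)=\big(1-\eta+\mathcal D_-(A)\big)^N+\big(1-\eta-\mathcal D_+(A)\big)^N-2(1-\eta)^N.$$

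The risk of $f$ is $\Pr(yf(x)\le0)$, and its disagreement with the Bayes rule is $e(f)=\mathcal D_X\{y^*f\le0\}$. Write $[f]$ for $f$ clipped to $[-1,1]$. For measurable $g$ with values in $[-1,1]$, define the *worst-of-$N$ loss*
$$L_N(g)=\mathbb E\max_{j\le N}\big(y_j-g(x_j)\big)^2,$$
where the $N$ patterns are i.i.d. from $\mathcal D$. Finally, the *average* of a quantity $F(f_t)$ means $T^{-1}\sum_{t<T}\mathbb EF(f_t)$.

**Theorem 7.** *Assume (A1)–(A3), fix $C>0$ and $N\ge1$, and let $T\to\infty$ with $T/m\to0$.*

*(a) $L_N$ has an almost everywhere unique minimizer $f^*$. For every $\theta>0$, the average of $\mathcal D_X\{|[f_t]-f^*|>\theta\}$ tends to zero.*

*(b) If $\Gamma(A)<0$ for every $A$ of positive probability, then the average risk tends to $\eta$.*

*(c) If $\Gamma(A)>0$ for some $A$, then the lower limit of the average of $e(f_t)$ is at least $\Gamma(A)/(2N)$, and the lower limit of the average risk exceeds $\eta$.*

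### 4.2 Stability of the L2-SVM

Call an iteration *regular* if its $N$ indices are distinct and have not been seen before. Let $\mathcal R$ be the set of regular iterations up to $T$. The expected number of other iterations is $O(N^2T^2/m)=o(T)$, and each adds at most one pattern.

We condition on the indices drawn. In a regular iteration the draws are then fresh samples from $\mathcal D$, so the conditional law $\nu_t$ of $z_t=(x_t,y_t)$ satisfies $\nu_t\le N\mathcal D$.

For regular $t$, put
$$\xi_t=\xi(f_t,z_t),\qquad D_t=\xi(f_{t-1},z_t)-\xi_t,\qquad\Delta_t=f_t-f_{t-1}.$$
The values $J_t(f_t)$ never decrease, and they increase by at least $C\xi_t^2$ in a regular iteration. Hence
$$C\sum_{t\in\mathcal R}\xi_t^2\le J_T(g)\qquad\text{for every }g\in\mathcal H. \tag{5}$$

This bounds the loss on each pattern after it has been added. We need the loss before it is added.

**Lemma 8.** *For every $\theta>0$, the expected number of $t\in\mathcal R$ with $D_t>\theta$ is $o(T)$.*

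*Proof.* Expand the squares in $J_t$, and use the convexity of $\xi$ and the stationarity condition $f_t=C\sum_{z\in S_t}\xi(f_t,z)\,y\,k(x,\cdot)$. This gives
$$J_t(f)-J_t(f_t)\ge\|f-f_t\|^2+C\sum_{z\in S_t}\big(\xi(f,z)-\xi(f_t,z)\big)^2.$$
Apply this to $J_t$ at $f_{t-1}$ and to $J_{t-1}$ at $f_t$. The two left sides sum to $C(D_t^2+2D_t\xi_t)$, so
$$2\|\Delta_t\|^2+C\sum_{z\in S_{t-1}}\big(\xi(f_t,z)-\xi(f_{t-1},z)\big)^2\le2CD_t\xi_t.$$
Since $|D_t|\le\sqrt\kappa\|\Delta_t\|$, it follows that
$$\|\Delta_t\|\le C\sqrt\kappa\,\xi_t,\qquad\sum_{z\in S_{t-1}}\big(\xi(f_t,z)-\xi(f_{t-1},z)\big)^2\le2C\kappa\,\xi_t^2. \tag{6}$$

Fix $M>0$. By (5) with $g=0$, at most $(T+2)/M^2$ regular iterations have $\xi_t>M$.

By (A2), the input space has a finite measurable partition into cells on which every function of norm at most $C\sqrt\kappa M$ varies by at most $\theta/2$. A *class* is a cell together with a label. Let $q$ be the number of classes, which does not depend on $T$.

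Suppose that $\xi_t\le M$ and $D_t>\theta$. Then $\xi(f_{t-1},z_t)>\theta$ and $y_t\Delta_t(x_t)>\theta$, so $y_t\Delta_t>\theta/2$ on the cell of $x_t$. Every core vector in the class of $z_t$ with $\xi(f_{t-1},\cdot)>\theta/2$ thus has its value of $\xi$ reduced by at least $\theta/2$. By (6), there are at most $n_0=8C\kappa M^2/\theta^2$ such core vectors.

Consequently $z_t\in U_t$, where $U_t$ is the set of $z$ with $\xi(f_{t-1},z)>\theta$ whose class contains at most $n_0$ members of $S_{t-1}$ with $\xi(f_{t-1},\cdot)>\theta/2$. This set is determined before iteration $t$.

All the $f_t$ lie in the ball of radius $\sqrt{C(T+2)}$ in $\mathcal H$. By (A2), this ball has a $\theta/4$-net $\mathcal N$ with $\ln|\mathcal N|=o(T)$. For each class $Z$ and each $g\in\mathcal N$, apply Lemma 2 to the set $\{z\in Z:\xi(g,z)>3\theta/4\}$, with $\Lambda=\ln(qT|\mathcal N|)$. Taking $g$ closest to $f_{t-1}$, we obtain with probability at least $1-1/T$ that
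$$\sum_{s\in\mathcal R,\ s<t}\nu_s(U_t)\le2q(n_0+\Lambda)=o(T)\qquad\text{for all }t\in\mathcal R.$$

By Lemma 1, the expected number of $t\in\mathcal R$ with $z_t\in U_t$ is $o(T)$. As $M$ is arbitrary, the lemma follows. ∎

### 4.3 Convergence to the Worst-of-$N$ Solution

We prove Theorem 7(a). Write $\langle X_t\rangle=T^{-1}\mathbb E\sum_{t\in\mathcal R}X_t$. For bounded quantities, restricting to $\mathcal R$ changes an average by $o(1)$.

The clipped loss $(y-[f](x))^2=\min\{\xi(f,z),2\}^2$ is nonincreasing in the margin. So $z_t$ maximizes it among the draws, and its conditional mean at $f_{t-1}$ is $L_N([f_{t-1}])$. Moreover,
$$\min\{\xi(f_{t-1},z_t),2\}^2\le\xi_t^2+4\theta+4\cdot\mathbf 1[D_t>\theta].$$
By (5) and Lemma 8, every fixed $g\in\mathcal H$ therefore satisfies
$$\langle L_N([f_{t-1}])\rangle\le\big\langle(y_t-g(x_t))^2\big\rangle+o(1). \tag{7}$$
Here the initial and irregular patterns contribute $o(1)$, because $g$ is bounded. Since $\nu_t\le N\mathcal D$, the first term on the right is continuous in $g\in L^2(\mathcal D_X)$, uniformly in $T$. By (A1), inequality (7) extends to every fixed bounded measurable $g$.

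The functional $L_N$ is convex and continuous on a closed, bounded, convex subset of $L^2(\mathcal D_X)$. It thus has a minimizer $f^*$, with value $L^*$. The midpoint identity for squares gives
$$L_N\Big(\frac{g+f^*}2\Big)\le\frac{L_N(g)+L^*}{2}-\frac14\,\mathbb E\min_{j\le N}(g-f^*)^2(x_j).$$
Hence
$$L_N(g)-L^*\ge\tfrac12\theta^2\,\mathcal D_X\{|g-f^*|>\theta\}^N, \tag{8}$$
which proves uniqueness.

The loss of $f^*$ on the selected draw is at most its largest loss among the draws, so
$$\big\langle(y_t-f^*(x_t))^2\big\rangle\le L^*. \tag{9}$$
By (7) and (9), the average of $L_N([f_t])$ tends to $L^*$. Now (8) and Jensen's inequality give part (a). ∎

### 4.4 The Noise Threshold

We prove parts (b) and (c). First, $y^*f^*\ge0$ almost everywhere. Indeed, replacing $f^*$ by $y^*|f^*|$ makes the loss stochastically no larger, because each pattern is at least as likely to be clean as flipped. Uniqueness then gives $f^*=y^*|f^*|$.

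For a set $A$ and $N$ independent patterns, define
$$Z_A=\begin{cases}+1&\text{if some pattern is flipped, and all flipped patterns have }x\in A,\\-1&\text{if no pattern is flipped, and some pattern has }x\in A,\\0&\text{otherwise.}\end{cases}$$
The first case has probability $(1-\eta+\mathcal D_-(A))^N-(1-\eta)^N$. The second has probability $(1-\eta)^N-(1-\eta-\mathcal D_+(A))^N$. Thus $\mathbb EZ_A=\Gamma(A)$. Put $h_A=y^*\mathbf 1_A$.

*Proof of (b).* Take $A=\{f^*=0\}$, and consider $f^*+\theta h_A$ for small $\theta>0$. Outside $A$, flipped patterns have loss greater than 1 and clean patterns have loss less than 1. Inside $A$, these losses are $(1+\theta)^2$ and $(1-\theta)^2$.

The right derivative of the largest loss at $\theta=0$ is therefore $2Z_A$. By dominated convergence and the optimality of $f^*$, we get $\Gamma(A)\ge0$. The hypothesis forces $\mathcal D_X(A)=0$, so $y^*f^*>0$ almost everywhere.

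Part (a) now shows that the average of $e(f_t)$ tends to zero. Since the risk of $f$ lies between $\eta$ and $\eta+e(f)$, the claim follows. ∎

*Proof of (c).* Apply (7) to $g=f^*-\theta h_A$, and use (9) and $L_N\ge L^*$:
$$L^*\le L^*+2\theta\big\langle(y_t-f^*(x_t))h_A(x_t)\big\rangle+\theta^2+o(1).$$
As $f^*h_A\ge0$ and $\theta>0$ is arbitrary,
$$\liminf\,\langle y_th_A(x_t)\rangle\ge0. \tag{10}$$
In words, the selected patterns in $A$ cannot be mostly flipped.

On the other hand, consider a regular iteration. With conditional probability at least $1-Ne(f_{t-1})$, all $N$ draws satisfy $y^*(x)f_{t-1}(x)>0$. Flipped draws then have negative margin and clean draws have positive margin. So a flipped draw is selected whenever one exists, and the three cases in the definition of $Z_A$ give $y_th_A(x_t)\le-Z_A$. Both sides lie in $[-1,1]$, and hence
$$\langle y_th_A(x_t)\rangle\le-\Gamma(A)+2N\langle e(f_{t-1})\rangle+o(1).$$
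Together with (10), this proves the bound on the disagreement.

Finally, put $\gamma(x)=|2\Pr(y=1\mid x)-1|$. By (A3), there is $\gamma_0>0$ with $\mathcal D_X\{\gamma<\gamma_0\}\le\Gamma(A)/(4N)$. The risk of any $f$ is at least $\eta+\gamma_0\big(e(f)-\Gamma(A)/(4N)\big)$, which proves the claim on the risk. ∎

**Corollary 9.** *In the setting of Theorem 7, let $\eta_N=1-2^{-1/N}$.*

*(i) If $\eta>\eta_N$, then the average risk stays bounded away from $\eta$, however the noise is distributed.*

*(ii) If each label is flipped with the same probability $\eta<1/2$, then*
$$f^*=\big(2(1-\eta)^N-1\big)_+\,y^*.$$
*In particular, the average risk tends to $\eta$ when $\eta<\eta_N$.*

*Proof.* For (i), take $A$ to be the whole input space. Then $\Gamma(A)=1-2(1-\eta)^N>0$.

For (ii), put $p=1-(1-\eta)^N$. Consider the rule that picks the first flipped draw if there is one, and the first draw otherwise. Its pick has input law $\mathcal D_X$ and is flipped with probability $p$, independently of the input. Therefore
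$$L_N(g)\ge4p(1-p)+\|g-(1-2p)y^*\|_{L^2}^2.$$
If $p\le1/2$, equality holds at $g=(1-2p)y^*$.

If $p>1/2$, mix this rule with the rule that always picks the first draw, so that the flip probability becomes exactly $1/2$. This gives $L_N(g)\ge1+\|g\|_{L^2}^2$, with equality at $g=0$. The last claim follows from Theorem 7(a). ∎

For $N=59$, the threshold is $\eta_N\approx0.0117$. For $N=1$, we have $\Gamma(A)=\mathcal D_-(A)-\mathcal D_+(A)<0$ for every $A$ of positive probability, so plain subsampling always succeeds.

For $N\ge2$, a small Bayes risk alone is not sufficient. Suppose that labels are noiseless outside a small set $A$, and close enough to fair coin flips inside it. Then $\Gamma(A)>0$, by the strict convexity of $u\mapsto u^N$.

## 5. Related Work

Core sets for the MEB are due to Bădoiu et al. (2002) and Bădoiu and Clarkson (2002), and Clarkson (2010) related them to the Frank–Wolfe method. Frandi et al. (2013) use probabilistic speedup in Frank–Wolfe solvers for the SVM. Kerdreux et al. (2018) analyze subsampled linear oracles, with bounds that depend on the sampled fraction $N/m$. The sublinear algorithms of Clarkson et al. (2012) still take time at least linear in $m$.

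If the algorithm may be changed, $O(1/\varepsilon)$ core vectors are easy to obtain by running the exact CVM on one stored sample. See Ding (2020) for sampling methods that allow outliers. Theorem 3 concerns the rule used in practice, which forgets every unselected draw. To our knowledge, $O(1/\varepsilon^2)$ was the best bound for it that is independent of $m$.

The proof combines several known ideas. Counting short descriptions is the method of sample compression (Floyd and Warmuth, 1995), and random sparsification underlies the margin bounds of Schapire et al. (1998). Thinning kernel means by discrepancy is known from density estimation (Phillips and Tai, 2020; Dwivedi and Mackey, 2024). Condition (1) is the smoothness condition of smoothed online learning (Haghtalab et al., 2021; Block et al., 2024). Our contribution here is to use thinning as a compression scheme for an adaptively chosen core set, which removes a factor of $1/\varepsilon$ in any dimension.

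For noisy data, Kawaguchi and Lu (2020) observed that gradient steps on the worst members of a mini-batch minimize a rank-weighted loss. Fan et al. (2017) gave a sufficient condition for the calibration of the average top-$k$ loss. Theorem 7 concerns retraining on all selected patterns, and it also gives a converse for the iterates themselves. That converse does not follow from the limiting loss alone, since functions can tend to zero while keeping the correct sign. Inequality (5) is the "be the leader" argument (Kalai and Vempala, 2005), and the first half of (6) is a standard leave-one-out estimate (Zhang, 2003).

## 6. Conclusion

In this paper, we analyzed the CVM with probabilistic speedup. With a fixed sample size, its worst-case number of core vectors is $\Theta(1/\varepsilon)$, the same order as with exact search. The cost of the procedure is statistical. Under (A1)–(A3), and while the core set is a vanishing fraction of the data, it minimizes a worst-of-$N$ loss on average. Its average risk cannot approach a Bayes risk above $1-2^{-1/N}$.

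Several questions remain. The iteration bounds are matched only for $N\le\varepsilon^{-1/3}$, and only up to logarithmic factors when $N$ grows. Theorem 7 concerns averages over iterations, and makes no claim about the particular iterate returned by a stopping rule. It leaves open the case in which $\Gamma$ is never positive but vanishes on a set of positive probability. Finally, the disagreement that we prove above the threshold is only of order $1/N$, and its true size for smooth kernels is unknown.
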